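\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{\mathsf{X}}}
\newcommand{\uY}{\underline{\mathsf{Y}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{ORBGRAND with Rank Companding Is Capacity-achieving for Integrable LLRs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
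\maketitle

\begin{abstract}
Ordered reliability bits guessing random additive noise decoding (ORBGRAND) schedules its guesses from the ranks of the channel reliabilities. Li and Zhang showed that companding the ranks by the inverse cumulative distribution function (CDF) of the reliability yields a decoder, CDF-ORBGRAND, that achieves the symmetric capacity. In this work, a short proof is given for every binary-input memoryless channel whose log-likelihood ratio (LLR) is integrable. It has two steps. An $\ell_1$ distance $\Delta$ between the decoder's weights and the true reliabilities costs at most a factor $e^{\Delta}$ in the usual bound on the number of guesses, and for companded ranks the mean of $\Delta$ is sublinear in the blocklength. The same steps give the capacity of bit-interleaved coded modulation (BICM) when every bit level has an integrable LLR. Integrability is weaker than the tail bound used in the original proof. It does not follow from the assumptions printed with the original theorem, but a counterexample shows that those assumptions alone are insufficient.
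\end{abstract}

\section{Introduction}\label{sec:intro}

Guessing-based decoders search for the error pattern (EP) that turns the hard-decision vector into a codeword. In guessing random additive noise decoding (GRAND) \cite{duffy19}, EPs are tried one after another until a codeword appears, so the performance is determined by the order of the trials.

Soft information improves this order. Soft GRAND (SGRAND) \cite{solomon20} weights each position by the magnitude of its log-likelihood ratio (LLR) and performs maximum-likelihood (ML) decoding. Ordered reliability bits GRAND (ORBGRAND) \cite{duffy22} uses the rank of that magnitude, which allows the EPs to be prepared offline. Its achievable rate was derived in \cite{liu23,li24}. Yuan \emph{et al.} \cite{yuan22} argued from the concentration of order statistics that, on the Gaussian channel, well-fitted rank weights remove the remaining loss. Li and Zhang \cite{LZ} then analyzed CDF-ORBGRAND, which passes the ranks through the inverse cumulative distribution function (CDF) of the LLR magnitude. They showed that it achieves the symmetric capacity, and also the capacity of bit-interleaved coded modulation (BICM). Later work treats finite blocklengths and the design of rank-based query orders \cite{li26a,li26b,wan26}.

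In this paper, we give a short proof of the theorem of \cite{LZ} for all channels with an integrable LLR. The original proof, the only one known to us, computes the limiting mean and variance of the metric of the transmitted codeword and the limiting log-moment generating function of a competing metric. These computations need limit theorems for single ranks and for pairs of ranks, with uniform integrability estimates. A Chernoff bound then gives a generalized mutual information (GMI), which is finally identified with the mutual information. We replace all of this by a bound on one quantity, the $\ell_1$ distance between the companded ranks and the LLR magnitudes. Both sequences are sorted in the same order, so the distance depends only on how many terms of each exceed a given level. One of these counts is deterministic and the other is binomial. The dependence among the ranks therefore never has to be analyzed.

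The idea that CDF-ORBGRAND should imitate SGRAND is the motivation offered in \cite[Sec.~III]{LZ}, and our tools are classical. Counting the words of high posterior probability goes back to threshold decoding \cite{shannon57} and guesswork \cite{arikan96}, and we use the random-coding union bound in the form of \cite{ppv10}. For GRAND, Razeghi \cite{razeghi26a,razeghi26b} has shown in general settings that a sublinear log-posterior mismatch is harmless to first order. Writing the distance between sorted sequences as an integral of counts is the standard way to handle the one-dimensional Kantorovich distance \cite{delbarrio99,bobkov19}. Our contribution is to see that these ideas suffice for CDF-ORBGRAND. Every step that we need is proved below.

Our hypothesis is weaker than the tail bound on which the proof in \cite{LZ} relies, and it requires no continuity of the CDF. The assumptions printed in \cite{LZ} do not quite imply that tail bound, or our hypothesis. We show by an example that they do not imply the theorem either, so some such condition is needed in any proof. We also apply our argument to BICM with integrable bit LLRs.

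Section~\ref{sec:prelim} sets up the channel and the decoders. Section~\ref{sec:main} states and proves the main result, Section~\ref{sec:bicm} treats BICM, and Section~\ref{sec:conclusion} concludes. The complete proof of the main result consists of Section~\ref{subsec:proof} and Appendices~\ref{app:count} and~\ref{app:dist}. Appendices~\ref{app:bicm} and~\ref{app:example} contain the BICM proof and the counterexample.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of \cite{LZ}, with sans-serif letters for random variables and underlines for vectors. The quantities $\gamma_i$ and $\Delta$ below depend on the channel output and are random as well. Rates are in nats.

\subsection{System Model}\label{subsec:model}

A memoryless channel has inputs $+1$ and $-1$, with output densities $q^+$ and $q^-$ relative to some common measure. It need not be symmetric. Let $\sX$ be a uniform input, $\sY$ the output, and
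\[
\sT=\ln\frac{q^+(\sY)}{q^-(\sY)}
\]
the LLR. We call $|\sT|$ the reliability, write $\Psi$ for its CDF, and set
\begin{equation}\label{eq:quantile}
\Psi^{-1}(u)=\inf\{t\ge0:\Psi(t)>u\},\qquad 0\le u<1.
\end{equation}
Given $\sY$, the input $x$ has probability $1/(1+e^{-x\sT})$. Hence the symmetric capacity is
\begin{equation}\label{eq:I}
I(\sX;\sY)=\ln2-\E\ln\bigl(1+e^{-\sX\sT}\bigr).
\end{equation}

A codebook of length $N$ and rate $R$ has $\lceil e^{NR}\rceil$ codewords $\ux(w)$, and messages are equiprobable. In the random-coding ensemble, all code bits are independent and identically distributed (i.i.d.) and uniform. The received vector $\uY$ has LLRs $\sT_1,\dots,\sT_N$. The ranks $\sR_1,\dots,\sR_N$ number the positions from $1$ to $N$ in increasing order of $|\sT_i|$, with ties broken by index.

We make one assumption.

\begin{assumption}\label{as:int}
The LLR is integrable: $\E|\sT|<\infty$.
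\end{assumption}

For comparison, the assumptions printed in \cite{LZ} are the following.
\begin{itemize}
\item[(a)] For large $|y|$, $q^\pm(y)$ is bounded by a polynomial in $|y|$ times $e^{-a|y|}$, for some $a>0$.
\item[(b)] For large $|y|$, the reliability is bounded by a polynomial in $|y|$.
\item[(c)] $\Psi$ is continuous. For each $v$ in its support with $\Psi(v)<1$, $\Psi^{-1}$ is continuous at $\Psi(v)$ and takes the value $v$ there.
\end{itemize}
From (a) and (b), the proof of \cite[Lemma~11]{LZ} infers that
\begin{equation}\label{eq:polylog}
\Psi^{-1}(1-1/n)\le A\bigl(1+(\ln n)^d\bigr)
\end{equation}
for some constants $A,d$ and all large $n$. This inference tacitly requires control of the LLR on bounded sets of outputs. It is valid, for instance, if the LLR is bounded on every such set. Since $\E|\sT|=\int_0^1\Psi^{-1}(u)\,\mathrm{d}u$, the bound \eqref{eq:polylog} implies Assumption~\ref{as:int}. Thus our assumption covers every channel to which that proof applies. It also covers channels that violate (a) or (c), such as those with additive Cauchy or Laplace noise.

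\subsection{GRAND and Its Variants}\label{subsec:grand}

The hard decision at position $i$ is $\sgn\sT_i$, where $\sgn 0=+1$. Given weights $\gamma_1,\dots,\gamma_N$ computed from $\uY$, GRAND tries the words $\ux\in\{+1,-1\}^N$ in non-decreasing order of the metric
\begin{equation}\label{eq:metric}
\sD(\ux)=\sum_{i=1}^N\gamma_i\,\mathbf{1}(x_i\ne\sgn\sT_i)
\end{equation}
and stops at the first codeword. As in \cite{LZ}, the search is not truncated, so the output is a message $w$ that minimizes $\sD(\ux(w))$. Ties may be resolved in any way. Three choices of weights concern us:
\begin{itemize}
\item SGRAND uses $\gamma_i=|\sT_i|$, and we write $\sD_{\mathrm{ML}}$ for its metric;
\item ORBGRAND uses $\gamma_i=\sR_i/N$;
\item CDF-ORBGRAND uses $\gamma_i=\Psi^{-1}\bigl(\sR_i/(N+1)\bigr)$.
\end{itemize}

\begin{definition}\label{def:ach}
A decoder achieves the rate $R$ if there are rate-$R$ codebooks, one for each length $N$, whose average error probability under that decoder tends to zero as $N\to\infty$.
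\end{definition}

\section{Capacity-achieving Property of CDF-ORBGRAND}\label{sec:main}

We measure how far a decoder is from SGRAND by
\begin{equation}\label{eq:Delta}
\Delta=\sum_{i=1}^N\bigl|\gamma_i-|\sT_i|\bigr|.
\end{equation}
The two decoders can disagree on the order of two words only when the ML metrics of those words are within $\Delta$ of each other. Below capacity, the transmitted codeword typically beats all its competitors by a margin linear in $N$. A distance $\Delta=o(N)$ should therefore cost nothing.

\begin{example}
In \cite[Example~1]{LZ}, the reliabilities are $5.17$, $6.08$, $7.93$, $9.56$, $12.01$, and the companded ranks are $4.12$, $6.25$, $7.96$, $9.68$, $11.82$. Hence $\Delta=1.56$. Among the first twenty EPs, CDF-ORBGRAND reverses one pair of the SGRAND order. The ML metrics of that pair differ by $0.72$.
\end{example}

\subsection{Main Result}\label{subsec:result}

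\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:int}, CDF-ORBGRAND achieves the symmetric capacity. That is, for every $R<I(\sX;\sY)$, its error probability averaged over the random-coding ensemble tends to zero as $N\to\infty$, and so $R$ is achievable.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{subsec:proof}.
\end{IEEEproof}

By Fano's inequality, no decoder has vanishing error probability over this ensemble when $R>I(\sX;\sY)$, so the threshold is exact. The GMI expression of \cite{LZ} is not needed here, but it is easily recovered. It can be written as $\sup_{\theta<0}\{\ln2-\E\ln(1+e^{\theta\sX\sT})\}$. The expectation is a cross-entropy, which is smallest at the true posterior, $\theta=-1$. The supremum therefore equals \eqref{eq:I}.

The next statement shows that Assumption~\ref{as:int} cannot be replaced by (a)--(c) alone. It plays no part in the proof of Theorem~\ref{thm:main}.

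\begin{proposition}\label{prop:example}
There is a channel that satisfies (a)--(c) and has $I(\sX;\sY)>0$, on which CDF-ORBGRAND achieves no positive rate in the sense of Definition~\ref{def:ach}.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:example}.
\end{IEEEproof}

\subsection{Proof of Main Result}\label{subsec:proof}

Let
\begin{equation}\label{eq:P}
\sP(\ux)=\prod_{i=1}^N\frac{1}{1+e^{-x_i\sT_i}}
\end{equation}
be the posterior probability of the word $\ux$ under uniform inputs. We use two lemmas, proved in Appendices~\ref{app:count} and~\ref{app:dist}. The first is deterministic.

\begin{lemma}\label{lem:count}
For any finite LLRs, any weights, and any word $\ux$, at most $e^{\Delta}/\sP(\ux)$ words $\ux'$ satisfy $\sD(\ux')\le\sD(\ux)$.
\end{lemma}

\begin{lemma}\label{lem:dist}
Under Assumption~\ref{as:int} and i.i.d.\ uniform inputs, the weights of CDF-ORBGRAND satisfy $\E\Delta/N\to0$.
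\end{lemma}

Let $\uX$ be the transmitted codeword. An error requires another codeword whose metric is at most $\sD(\uX)$. There are at most $e^{NR}$ other codewords, and given $(\uX,\uY)$, each is uniform over the $2^N$ words. By Lemma~\ref{lem:count} and the union bound,
\begin{equation}\label{eq:rcu}
\Pr[\text{error}]\le\E\min\Bigl\{1,\frac{e^{NR}e^{\Delta}}{2^N\,\sP(\uX)}\Bigr\}
=\E\min\bigl\{1,e^{N\sZ_N}\bigr\},
\end{equation}
where
\[
\sZ_N=R-\ln2+\frac{\Delta}{N}+\frac1N\sum_{i=1}^N\ln\bigl(1+e^{-\sX_i\sT_i}\bigr).
\]
By Lemma~\ref{lem:dist}, the law of large numbers, and \eqref{eq:I}, $\sZ_N$ converges in probability to $R-I(\sX;\sY)<0$. Hence \eqref{eq:rcu} tends to zero. For each $N$, some codebook does at least as well as the ensemble average. This proves Theorem~\ref{thm:main}.

\section{Application of CDF-ORBGRAND in BICM}\label{sec:bicm}

\subsection{BICM System Model}

A codeword now consists of $mN$ bits $x_{i,j}$, indexed after interleaving, and there are still $\lceil e^{NR}\rceil$ codewords. The bits $x_{i,1},\dots,x_{i,m}$ label the $i$-th constellation symbol, which is sent over a memoryless channel with output $\sY_i$. Let $q_j^\pm$ be the output density when the $j$-th label bit is $\pm1$ and the other bits are uniform. Set
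\[
\sT_{i,j}=\ln\frac{q_j^+(\sY_i)}{q_j^-(\sY_i)},\qquad
\bar\Psi=\frac1m\sum_{j=1}^m\Psi_j,
\]
where $\Psi_j$ is the CDF of $|\sT_{i,j}|$. All $mN$ reliabilities are ranked together. CDF-ORBGRAND uses the metric \eqref{eq:metric}, summed over all pairs $(i,j)$, with weights $\gamma_{i,j}=\bar\Psi^{-1}\bigl(\sR_{i,j}/(mN+1)\bigr)$. The BICM capacity \cite{caire98,martinez09} is
\[
C^{\mathrm{BICM}}=\sum_{j=1}^mI(\sX_{1,j};\sY_1),
\]
with independent uniform label bits.

\subsection{Rate Analysis}

The LLRs of one symbol are in general dependent. In our argument this affects only one variance bound, and we obtain the BICM theorem of \cite{LZ} in the following form.

\begin{theorem}\label{thm:bicm}
If $\E|\sT_{1,j}|<\infty$ for $j=1,\dots,m$, then CDF-ORBGRAND achieves every rate $R<C^{\mathrm{BICM}}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bicm}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

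When the LLRs are integrable, the companded ranks lie within $o(N)$ of the true reliabilities in expected $\ell_1$ distance. A counting argument turns this fact into the achievability of the symmetric capacity and of the BICM capacity. The argument is first-order, and it does not determine the dispersion of CDF-ORBGRAND. Some control of very large reliabilities is necessary, but we have not identified the weakest sufficient condition.

\appendices

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Disagreeing with the hard decision at position $i$ multiplies \eqref{eq:P} by $e^{-|\sT_i|}$. Thus $\sP$ is proportional to $e^{-\sD_{\mathrm{ML}}}$. Replacing the weights $\gamma_i$ by $|\sT_i|$ changes the $i$-th term of $\sD(\ux')-\sD(\ux)$ by at most $\bigl|\gamma_i-|\sT_i|\bigr|$. Hence $\sD(\ux')\le\sD(\ux)$ implies $\sD_{\mathrm{ML}}(\ux')\le\sD_{\mathrm{ML}}(\ux)+\Delta$, that is,
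\[
\sP(\ux')\ge e^{-\Delta}\,\sP(\ux).
\]
Since $\sP$ sums to one, at most $e^{\Delta}/\sP(\ux)$ words $\ux'$ can satisfy this inequality. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:dist}}\label{app:dist}

For $t>0$, let $p_t=\Pr[|\sT|\ge t]$, and let $a_t$ and $\sB_t$ be the sizes of the sets
\[
\{i:\gamma_i\ge t\}\qquad\text{and}\qquad\{i:|\sT_i|\ge t\}.
\]
Each set consists of the highest-ranked positions, so one contains the other. Therefore
\begin{align}
\Delta&=\int_0^\infty\sum_{i=1}^N\bigl|\mathbf{1}(\gamma_i\ge t)-\mathbf{1}(|\sT_i|\ge t)\bigr|\,\mathrm{d}t\nonumber\\
&=\int_0^\infty|a_t-\sB_t|\,\mathrm{d}t.\label{eq:layers}
\end{align}

The count $\sB_t$ is binomial, with mean $Np_t$ and variance at most $N/4$. The count $a_t$ is deterministic. Indeed, by \eqref{eq:quantile}, $\Psi^{-1}(u)\ge t$ if and only if $u\ge1-p_t$. The $k$-th highest rank has $u=1-k/(N+1)$, so $a_t$ is the number of $k\in\{1,\dots,N\}$ with $k\le(N+1)p_t$. In particular,
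\begin{equation}\label{eq:at}
a_t\le2Np_t\qquad\text{and}\qquad|a_t-Np_t|\le1.
\end{equation}
It follows that $\E|a_t-\sB_t|$ is at most $3Np_t$, and also at most $1+\sqrt N/2\le2\sqrt N$. By \eqref{eq:layers},
\[
\frac{\E\Delta}{N}\le\int_0^\infty\min\Bigl\{3p_t,\frac{2}{\sqrt N}\Bigr\}\,\mathrm{d}t.
\]
This tends to zero by dominated convergence, because $\int_0^\infty p_t\,\mathrm{d}t=\E|\sT|<\infty$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:bicm}}\label{app:bicm}

Treat the pairs $(i,j)$ as $n=mN$ positions, and define $\Delta$ and $\sP$ over these positions. The product $\sP$ need not be the true posterior, but it still sums to one, and Lemma~\ref{lem:count} applies as stated.

In Appendix~\ref{app:dist}, take $p_t=\frac1m\sum_j\Pr[|\sT_{1,j}|\ge t]$, which is integrable in $t$ by hypothesis. The derivations of \eqref{eq:layers} and \eqref{eq:at} use no independence, so they hold with $n$ and $\bar\Psi$ in place of $N$ and $\Psi$. The count $\sB_t$ is now a sum of $N$ i.i.d.\ variables with values in $[0,m]$. It has mean $np_t$ and variance at most $m^2N/4$. Hence
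\[
\E|a_t-\sB_t|\le\min\Bigl\{3np_t,\,1+\frac{m\sqrt N}{2}\Bigr\}\le n\min\Bigl\{3p_t,\frac2{\sqrt N}\Bigr\},
\]
and $\E\Delta/N\to0$ as before.

The union bound again gives $\Pr[\text{error}]\le\E\min\{1,e^{N\sZ_N}\}$, now with
\[
\sZ_N=R-m\ln2+\frac\Delta N+\frac1N\sum_{i=1}^N\sum_{j=1}^m\ln\bigl(1+e^{-\sX_{i,j}\sT_{i,j}}\bigr).
\]
The inner sums are i.i.d.\ in $i$. By \eqref{eq:I}, applied to each bit level, their mean is $m\ln2-C^{\mathrm{BICM}}$. Thus $\sZ_N\to R-C^{\mathrm{BICM}}<0$ in probability, and the error probability vanishes. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

We make $\Psi^{-1}$ rise so steeply that, at certain blocklengths, one wrong hard decision can outweigh all the low-ranked positions together.

\subsection{The Channel}

Starting from $b_1=1$, define
\[
k_\ell=\lceil e^{6b_\ell}\rceil,\qquad N_\ell=k_\ell^2,\qquad b_{\ell+1}=2N_\ell b_\ell.
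\]
Let $G$ be the piecewise linear function through the origin and the points
\[
\Bigl(\frac{N_\ell-k_\ell}{N_\ell+1},\,b_\ell\Bigr),\quad
\Bigl(\frac{N_\ell-k_\ell+1}{N_\ell+1},\,N_\ell b_\ell\Bigr),\quad \ell\ge1.
\]
Both abscissas with index $\ell$ lie in $[1-2/k_\ell,\,1-1/(2k_\ell)]$, and $k_{\ell+1}>4k_\ell$. So the points increase in both coordinates, and $G$ is an increasing homeomorphism from $[0,1)$ onto $[0,\infty)$. For real $y\ne0$, put
\[
\tau(y)=\sgn(y)\,G\bigl(e^{-|y|}\bigr),\qquad q^\pm(y)=\frac{e^{-|y|}}{1+e^{\mp\tau(y)}}.
\]
Since $q^-(y)=q^+(-y)$ and $q^+(y)+q^-(y)=e^{-|y|}$, these are probability densities. Their LLR is $\tau$, so $I(\sX;\sY)>0$. Under either input, $e^{-|\sY|}$ is uniform on $(0,1)$, which gives $\Psi^{-1}=G$. Conditions (a)--(c) hold, because $q^\pm(y)<e^{-|y|}$, $\tau$ is bounded for $|y|>1$, and $G$ is a homeomorphism.

Given the input and the reliability, a hard decision is wrong with probability $1/(1+e^{|\sT|})$. For any codebook, therefore, the pairs formed by the reliability and the error indicator at each position are i.i.d.\ and independent of the transmitted codeword $\uX$.

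\subsection{Failure of Every Code Sequence}

Take $N=N_\ell$, $k=k_\ell$, $b=b_\ell$, and any codebook of length $N$ and rate $R$, with error probability $\varepsilon_N$. All limits are as $\ell\to\infty$. Let $\sS$ be the set of the $k$ highest-ranked positions. Every weight in $\sS$ is at least $Nb$, and every other weight is at most $b$.

Let $\mathcal{F}$ be the event that some hard decision in $\sS$ is wrong. The number of reliabilities above $b$ is binomial, with mean in $[k,k+1]$ and variance asymptotic to $k$. By the central limit theorem, it is at most $k-k^{1/3}$ with probability tending to $1/2$. In that case at least $k^{1/3}\ge e^{2b}$ positions of $\sS$ have reliability at most $b$. Given the reliabilities, all of these are correct with probability at most $\exp(-e^{2b}/(1+e^b))\to0$. Hence $\liminf\Pr[\mathcal{F}]\ge1/2$.

On $\mathcal{F}$, let $\sJ$ be the highest-ranked wrong position. By exchangeability, given $\mathcal{F}$, the set $\sS$ is a uniform $k$-subset, $\sJ$ is uniform in $\sS$, and the pair is independent of $\uX$. Let $\rho_N$ be the probability, given $\mathcal{F}$, that some codeword $\ux'$ agrees with $\uX$ on $\sS\setminus\{\sJ\}$ and differs from it at $\sJ$. Such a codeword satisfies
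\[
\sD(\ux')-\sD(\uX)\le-Nb+(N-k)b<0,
\]
so the decoder errs. Thus $\varepsilon_N\ge\rho_N\Pr[\mathcal{F}]$.

Finally, we use the standard argument behind Han's inequality \cite{cover06}. Reveal the bits of $\uX$ in an independent, uniformly random order. Let $h_j$ be the entropy of the $j$-th revealed bit, given the order and the earlier bits. The $h_j$ sum to $H(\uX)$, and they are non-increasing by symmetry and because conditioning reduces entropy. The $k$-th bit is determined by the earlier ones except with probability $\rho_N$, so $h_k\le\rho_N\ln2$. Together with Fano's inequality, this gives
\[
(1-\varepsilon_N)NR-\ln2\le H(\uX)\le(k+N\rho_N)\ln2.
\]
If $\varepsilon_N\to0$, then $\rho_N\to0$. Dividing by $N=k^2$ then yields $R\le0$. \hfill\IEEEQED

\end{document}
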